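# The Minimax Regret for Proper Estimation with Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line density estimation in which the learner must predict with a member of a given $n$-dimensional family with smooth, strongly convex log loss. The results hold for all on-line games with such losses. Under a nondegeneracy condition we show that the minimax regret is $\gamma\ln T+O(\ln\ln T)$, where $\gamma$ is the value of a deterministic scheduling problem for Hessians and gradient covariances. A single learner attains this bound in all of these games, without knowing the horizon or the instance space. It mixes the maximum likelihood parameter with a gradient descent iterate, giving the latter weight $t^{-2/3}$. For $n=1$ and for exponential families, the coefficient at an interior parameter equals that of the worst i.i.d. source. In every dimension $n\ge2$ it can be larger, and the largest possible ratio lies between $n/2$ and $n$.

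## 1 Introduction

Consider a learner and an adversary who play for $T$ trials. In trial $t$ the learner announces a parameter $\theta_t\in\Theta\subset\mathbf R^n$. The adversary answers with an instance $x_t$, and the learner pays $\ell(\theta_t,x_t)$. In density estimation, $\ell(\theta,x)=-\ln p(x|\theta)$. The learner wants to keep the *regret*

$$\sum_{t=1}^T\ell(\theta_t,x_t)-\min_{\theta\in\Theta}\sum_{t=1}^T\ell(\theta,x_t)$$

small. Its predictions are *proper*, meaning that they belong to the family it competes with.

Takimoto and Warmuth [13] solved this game for the unit variance Gaussian with instances of norm at most $X$. The value is $\frac12X^2(\ln T-\ln\ln T)+o(1)$. They contrasted it with Rissanen's formula [11] for improper learners, whose leading term is $\frac n2\ln T$ for every regular family. They also asked for other cases with simple minimax strategies, naming the Gaussian with arbitrary variance as one candidate. Their comparison raises a general question. What replaces $n/2$ when the learner has to be proper?

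We answer this for smooth strongly convex losses. Call a distribution of instances *centered* at $\theta$ if the gradient of the loss at $\theta$ has mean zero. Such a distribution has an expected Hessian $H$ and a gradient covariance $S$. Choose one centered distribution for each trial and put

$$\gamma(\theta)=\lim_{T\to\infty}\frac1{\ln T}\max\ \frac12\sum_{t=1}^T\operatorname{tr}\big((H_1+\dots+H_t)^{-1}S_t\big).\tag{1}$$

We show that the minimax regret over sequences whose best parameter lies in a set $K$ is

$$\max_{\theta\in K}\gamma(\theta)\,\ln T+O(\ln\ln T).$$

Here $K$ is any convex body of nondegenerate interior parameters. We also obtain the value of the unrestricted game, including games in which the constraint $\theta\in\Theta$ is active. The Gaussian case shows that the order of the error term cannot be improved.

The result has two unexpected features. First, the learner never has to solve problem (1). It follows the leader and mixes in a vanishing amount of gradient descent. Its regret is then at most $\gamma(\theta)\ln T+O(1)$, where $\theta$ is the best parameter in hindsight, at all horizons simultaneously.

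Second, i.i.d. data are not the worst case, even at leading order. The usual proof of a logarithmic lower bound draws an i.i.d. source from a prior [14]. This corresponds to a constant choice of $(H,S)$ in (1). An adversary can do better by changing the distribution periodically in $\ln t$. The gain can be a factor arbitrarily close to $n/2$, and it never exceeds $n$.

Several questions remain open. We do not determine the coefficient when it is governed by degenerate parameters or by corners of $\Theta$. We do not treat singular Hessians, which occur in unregularized regression. We also do not know the exact worst ratio between $n/2$ and $n$.

## 2 On-line estimation with a smooth loss

The parameter space $\Theta\subset\mathbf R^n$ is a convex body, that is, a compact convex set with nonempty interior. The instance space $\mathcal X$ is a compact metric space. All derivatives are taken in $\theta$. Throughout the paper we assume the following.

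- The functions $\ell$, $\nabla\ell$ and $\nabla^2\ell$ are continuous on $\Theta\times\mathcal X$.
- The Hessian $\nabla^2\ell$ is Lipschitz in $\theta$, uniformly in $x$.
- There is an $\alpha>0$ with $\nabla^2\ell\succeq\alpha I$.

Examples with bounded data include minimal exponential families in their natural parameters, the logistic location family, and regression with a smooth convex loss and a quadratic penalty in each trial.

A prime denotes transposition, $B(\theta,r)$ is a closed ball, and $a_{s..t}$ stands for $\sum_{i=s}^ta_i$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the game and on the number $r$ defined below. The same holds for the constants in $O(\cdot)$.

A learner is a map $\hat\theta:\mathcal X^*\to\Theta$, and $\theta_t=\hat\theta(x^{t-1})$. Let $L_t(\theta)=\sum_{i\le t}\ell(\theta,x_i)$. The *leader* $m_t$ is the minimizer of $L_t$ over $\Theta$, and $m_0\in\Theta$ is arbitrary. The regret and the minimax regret are

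$$R_T(\hat\theta,x^T)=\sum_{t=1}^T\ell(\theta_t,x_t)-L_T(m_T),\qquad R_T(K)=\inf_{\hat\theta}\ \sup_{x^T:\,m_T\in K}R_T(\hat\theta,x^T).$$

Restricting the final leader to a set $K$ is Rissanen's convention [11]. The earlier leaders are unrestricted. We write $R_T=R_T(\Theta)$.

For a distribution $P$ on $\mathcal X$ define

$$g(\theta,P)=E_P\nabla\ell(\theta,x),\quad H(\theta,P)=E_P\nabla^2\ell(\theta,x),\quad S(\theta,P)=E_P\nabla\ell(\theta,x)\nabla\ell(\theta,x)'.$$

For fixed $\theta$ these triples form a compact convex set. By Carathéodory's theorem each of them comes from a finitely supported $P$. Put

$$\mathcal G(\theta)=\{g(\theta,P):P\},\qquad \mathcal C(\theta)=\{(H(\theta,P),S(\theta,P)):g(\theta,P)=0\}.$$

We call $\theta$ *$r$-regular* if $B(\theta,r)\subseteq\Theta$ and $B(0,r)\subseteq\mathcal G(\theta)$, and *regular* if this holds for some $r>0$. The second inclusion says that the instances can pull the parameter in every direction. For the game of [13], with $\Theta$ a ball of radius larger than $X$, the regular parameters are those with $\|\theta\|<X$.

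The support function of $\mathcal G(\theta)$ is Lipschitz in $\theta$. So the regular points form an open set, and every compact set of regular points admits a common $r$.

We will often *recenter* a distribution. Suppose $B(0,r)\subseteq\mathcal G(\theta)$. Then for every $P$ and every vector $v$ there is a distribution $Q$ with

$$Q=(1-a)P+aP^\circ,\qquad 0\le a\le\|v\|/r,\qquad g(\theta,Q)=(1-a)\big(g(\theta,P)-v\big).\tag{2}$$

For $v\neq0$, take $P^\circ$ with $g(\theta,P^\circ)=-rv/\|v\|$ and let $a=\|v\|/(r+\|v\|)$. The choice $v=g(\theta,P)$ shows that $(H(\theta,P),S(\theta,P))$ is within $C\|g(\theta,P)\|$ of $\mathcal C(\theta)$.

## 3 Difference from earlier formulas for the regret

Regret of order $\ln T$ is well known for our losses [3, 8]. Three lines of work give exact coefficients.

1. *Improper learners.* Rissanen's formula [11] has coefficient $n/2$. Yamanishi [15] obtains $n/(2c)$ for more general losses, where $c$ depends on the loss. These learners may predict outside the family, so their game differs from ours.

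2. *Quadratic games.* The backward induction of [13] has been carried over to other square loss games [9] and to fixed-design regression [4]. Abernethy, Bartlett, Rakhlin and Tewari [2] let the adversary use all losses with a given gradient bound and curvature, in which case quadratics are the worst. Meunier and Hendrickx [10] give exact values for projected span methods in a similar model. These results do not give the coefficient of a prescribed non-quadratic family.

3. *Proper learners on i.i.d. data.* For one-parameter exponential families, Grünwald and de Rooij [6] showed that the maximum likelihood plug-in code has coefficient one half times the ratio of the true variance to the model variance. Grünwald and Kotłowski [7] showed that other plug-in codes essentially cannot improve on it. The multivariate form of this ratio is the quantity $\operatorname{tr}(H^{-1}S)$ in Takeuchi's information criterion [12].

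Abernethy, Agarwal, Bartlett and Rakhlin [1] express the value of a general convex game as a supremum over all stochastic processes. Our result evaluates that supremum to leading order. Our adversary generalizes the process they use for the quadratic game, whose conditional mean tracks the past average.

Follow-the-leader has been combined with other algorithms before, to protect it from linear regret [5]. Here it already has logarithmic regret, and the second algorithm serves to correct the coefficient.

## 4 Minimax regret for a smooth loss

We begin with the scheduling problem. A *pair* $(H,S)$ consists of symmetric matrices $H\succeq\alpha I$ and $S\succeq0$ whose norms are bounded by a constant of the game.

**Definition 1** *A schedule is a sequence of pairs $(H_t,S_t)$. Its reward in trial $t$ is $j_t=\frac12\operatorname{tr}(H_{1..t}^{-1}S_t)$. For a nonempty compact convex set $\mathcal C$ of pairs, let $V_T$ be the maximum of $j_{1..T}$ over schedules in $\mathcal C$, and let $\gamma=\lim_TV_T/\ln T$. For $\mathcal C=\mathcal C(\theta)$ we write $V_T(\theta)$ and $\gamma(\theta)$.*

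**Lemma 1** *The limit $\gamma$ exists and $|V_T-\gamma\ln T|\le C$. If the $t$-th pair of a schedule is within distance $e_t$ of $\mathcal C$, then for $1\le s\le s'$,*

$$j_{s+1..s'}\le\gamma\ln\frac{s'}s+C+C\sum_{s<t\le s'}\frac{e_t}t.$$

The proof is in Appendix A. Together with (2), the lemma shows that $\gamma(\theta)$ is Lipschitz on the set of $\theta$ with $B(0,r)\subseteq\mathcal G(\theta)$.

Next we connect schedules with the leader. Let $\delta_t=L_t(m_{t-1})-L_t(m_t)$. Telescoping gives

$$\sum_{s<t\le s'}\ell(m_{t-1},x_t)=L_{s'}(m_{s'})-L_s(m_s)+\delta_{s+1..s'}.\tag{3}$$

In particular, the regret of predicting with $m_{t-1}$ is $\delta_{1..T}$. Put

$$q_t(\theta)=\tfrac12\nabla\ell(\theta,x_t)'\big(\nabla^2L_t(\theta)\big)^{-1}\nabla\ell(\theta,x_t).$$

**Lemma 2** *We have $\|m_t-m_{t-1}\|\le C/t$ and $0\le\delta_t\le C/t$. For every $\theta\in\Theta$,*

$$\delta_t-q_t(\theta)\le C\big(\|m_{t-1}-\theta\|/t+1/t^2\big).\tag{4}$$

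*If $t\ge2$ and both $m_{t-1}$ and $m_t$ are interior, then (4) also holds for $|\delta_t-q_t(\theta)|$, and*

$$m_t-m_{t-1}=-\big(\nabla^2L_{t-1}(m_{t-1})\big)^{-1}\nabla\ell(m_{t-1},x_t)+O(t^{-2}).\tag{5}$$

**Proof.** Let $\Delta=m_t-m_{t-1}$. Strong convexity and the optimality of the two leaders give

$$\tfrac{\alpha t}2\|\Delta\|^2\le\delta_t\le\ell(m_{t-1},x_t)-\ell(m_t,x_t)\le C\|\Delta\|.$$

This proves the first two bounds. Let $f=\nabla\ell(m_{t-1},x_t)$ and $A=\nabla^2L_t(m_{t-1})$. By Taylor's formula,

$$\delta_t=-\nabla L_{t-1}(m_{t-1})'\Delta-f'\Delta-\tfrac12\Delta'A\Delta+O(t^{-2}).$$

The first term is nonpositive because $m_{t-1}$ minimizes $L_{t-1}$. The next two terms add up to at most $\frac12f'A^{-1}f=q_t(m_{t-1})$. Since $q_t$ is $(C/t)$-Lipschitz, (4) follows.

If both leaders are interior, the first term vanishes and $0=\nabla L_t(m_t)=f+A\Delta+O(1/t)$. Thus $\Delta=-A^{-1}f+O(t^{-2})$ and $\delta_t=q_t(m_{t-1})+O(t^{-2})$. Removing the last Hessian from $A$ changes its inverse by $O(t^{-2})$, which gives (5). □

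We now give the strategy of the learner. Let $\Pi$ be the Euclidean projection onto $\Theta$ and let $w_1\in\Theta$ be arbitrary. The learner $\hat\theta^*$ predicts with

$$\theta_t=(1-t^{-2/3})\,m_{t-1}+t^{-2/3}w_t,\qquad w_{t+1}=\Pi\big(w_t-t^{-1/2}\nabla\ell(w_t,x_t)\big).\tag{6}$$

The sequence $w_t$ is Zinkevich's gradient descent [16], which adapts to recent instances much faster than the leader does. If two long stretches of the sequence have different best parameters, the learner makes a large profit. The adversary is therefore forced to keep all long stretches nearly centered at one point.

To make this precise, let $N=\lfloor T^{1/6}\rfloor$ and cut the trials into *blocks* ending at $1^6,2^6,\dots,(N-1)^6$ and $T$. The block containing $t$ has length between $ct^{5/6}$ and $Ct^{5/6}$, and its elements lie between $ct$ and $Ct$. Let $P_t$ be the empirical distribution of this block. Let $u_t$ minimize the total loss of the block over $\Theta$. The blocks are used only in the analysis.

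**Lemma 3** *For every sequence $x^T$ there is a number $W\ge0$ such that*

$$R_T(\hat\theta^*,x^T)\le\delta_{1..T}+C-W,$$

*and such that for every $t\le T$ the points $m_{t-1}$, $m_t$ and $u_t$ are within $C\eta_t$ of $m_T$, where $\eta_t=(1+\sqrt W)\,t^{-1/12}$.*

**Proof.** For $0\le s<s'\le T$ let $L=L_{s'}-L_s$, and let $u$ minimize $L$ over $\Theta$. Define $\Gamma(s,s')=L_{s'}(m_{s'})-L_s(m_s)-L(u)$. Strong convexity of $L_s$ and of $L$ gives

$$\Gamma(s,s')\ge\tfrac\alpha2\big(s\|m_{s'}-m_s\|^2+(s'-s)\|m_{s'}-u\|^2\big)\ge0.\tag{7}$$

Let $W$ be the maximum of $(s')^{-2/3}\Gamma(s,s')$ over all such intervals.

For $s<s'\le2s$, (7) gives $\|m_{s'}-m_s\|\le C\sqrt Ws^{-1/6}$. Summing along $s,2s,4s,\dots,T$ gives $\|m_s-m_T\|\le C\sqrt Ws^{-1/6}$ for all $s\ge1$. If $(s,s']$ is the block containing $t$, then (7) gives $\|m_{s'}-u_t\|^2\le CWt^{2/3-5/6}$. Since $\Theta$ is bounded, $m_0$ needs no argument. This proves the distance bounds.

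Convexity and the contraction property of $\Pi$ give the standard inequality

$$\ell(w_t,x_t)-\ell(u,x_t)\le\tfrac{\sqrt t}2\big(\|w_t-u\|^2-\|w_{t+1}-u\|^2\big)+C/\sqrt t.$$

Since $\Theta$ is bounded, summation by parts bounds the sum over $(s,s']$ by $C\sqrt{s'}$. Let $D_t=\sum_{i\le t}(\ell(w_i,x_i)-\ell(m_{i-1},x_i))$. By (3),

$$D_{s'}-D_s\le C\sqrt{s'}-\Gamma(s,s').$$

In particular $D_t\le C\sqrt t$ for all $t$. Now let $(s,s']$ attain $W$. For $t\ge s'$, splitting $(0,t]$ at $s$ and $s'$ gives $D_t\le C\sqrt t-\Gamma(s,s')$.

Put $\omega_t=t^{-2/3}$ for $t\le T$ and $\omega_{T+1}=0$. By convexity of the loss,

$$R_T(\hat\theta^*,x^T)-\delta_{1..T}\le\sum_{t=1}^T\omega_t(D_t-D_{t-1})=\sum_{t=1}^T(\omega_t-\omega_{t+1})D_t\le C-\omega_{s'}\Gamma(s,s').$$

The last step uses $\sum_t(\omega_t-\omega_{t+1})\sqrt t\le C$. The right side is $C-W$. □

**Lemma 4** *Suppose $\mathcal C(\theta)\ne\emptyset$, and let $e_t$ be the distance of $(H(\theta,P_t),S(\theta,P_t))$ from $\mathcal C(\theta)$. Then for $1\le s\le s'\le T$,*

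$$\delta_{s+1..s'}\le\gamma(\theta)\ln\frac{s'}s+C+C\sum_{s<t\le s'}\frac{\eta_t+\|m_T-\theta\|+e_t}t.$$

**Proof.** Consider the schedule $(H_t,S_t)=(H(\theta,P_t),S(\theta,P_t))$. The matrices $H_{1..t}$ and $\nabla^2L_t(\theta)$ agree at the end of each block. Inside the block both are within $Ct^{5/6}$ of that common value, so their inverses are within $Ct^{-7/6}$ of its inverse. Moreover, $S_t$ and $\nabla\ell(\theta,x_t)\nabla\ell(\theta,x_t)'$ have the same sum over the block. Hence the sums of $q_t(\theta)$ and of $j_t$ over a block differ by at most the sum of $Ct^{-7/6}$ over that block.

At most two blocks lie only partly in $(s,s']$, and each contributes $O(1)$. Therefore $\sum_{s<t\le s'}q_t(\theta)\le j_{s+1..s'}+C$. Now apply (4), Lemma 3 and Lemma 1. □

**Theorem 1** *For every $T$ and every sequence whose final leader $m_T$ is $r$-regular,*

$$R_T(\hat\theta^*,x^T)\le\gamma(m_T)\ln T+C.$$

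**Proof.** If $u_t$ is interior, then $g(u_t,P_t)=0$. Otherwise $\|u_t-m_T\|\ge r$. In both cases $\|g(m_T,P_t)\|\le C\|u_t-m_T\|\le C\eta_t$. By (2), Lemma 4 applies at $\theta=m_T$ with $e_t\le C\eta_t$. Since $\sum_t\eta_t/t\le C(1+\sqrt W)$, Lemma 3 gives

$$R_T(\hat\theta^*,x^T)\le\gamma(m_T)\ln T+C(1+\sqrt W)-W.$$

The sum of the last two terms is bounded above uniformly in $W$. □

The gradient descent term cannot be dropped. In the one-dimensional Gaussian game, alternate between $X$ and $-X$ for $T/2$ trials and then repeat $X$. Sequences of this kind are used in [13] against the forward algorithm. Since $\delta_t=(x_t-m_{t-1})^2/(2t)$, following the leader has regret $\frac12X^2\ln T+O(1)$. But $\gamma(m_T)=\frac12(X^2-m_T^2)$, which tends to $\frac38X^2$.

We turn to the adversary. It follows an optimal schedule, but recenters each distribution at the current leader. The leader is then the learner's best reply, and it moves almost like a martingale.

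We use the maximal Azuma–Hoeffding inequality. If $\xi_t\in\mathbf R^n$ are martingale differences with $\|\xi_t\|\le b_t$, then the probability that some partial sum has norm above $y$ is at most $2n\exp(-y^2/(2n\sum_tb_t^2))$.

**Theorem 2** *Let $T\ge C$ and $\rho=1/\ln T$. Suppose $B(\theta,2\rho)\subseteq\Theta$ and $B(0,r)\subseteq\mathcal G(\theta)$. Then for every learner $\hat\theta$ there is a sequence with $\|m_T-\theta\|\le\rho$ and*

$$R_T(\hat\theta,x^T)\ge\gamma(\theta)(\ln T-4\ln\ln T)-C.$$

**Proof.** Let $\tau=\lceil\ln^4T\rceil$. Choose finitely supported distributions $Q_1,\dots,Q_T$, centered at $\theta$, whose schedule $(H_t,S_t)$ attains $V_T(\theta)$.

If $t>\tau$ and $\|m_{t-1}-\theta\|\le\rho$, the adversary recenters $Q_t$ at $m_{t-1}$ by (2) and draws $x_t$ from the result. This is possible because $B(0,r/2)\subseteq\mathcal G(m_{t-1})$ for large $T$. In all other cases it draws $x_t$ from $Q_t$. The conditional law of $x_t$ is always within $C\rho$ of $Q_t$ in total variation.

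Let $\mathcal E$ be the event that $\|m_t-\theta\|\le\rho$ for all $\tau\le t\le T$. Strong convexity gives $\|m_\tau-\theta\|\le C\|\nabla L_\tau(\theta)\|/\tau$. So $\|m_\tau-\theta\|\le\rho/3$ except with probability $2ne^{-c\tau\rho^2}$.

After trial $\tau$, formula (5) applies up to and including the first exit from $B(\theta,\rho)$. Its main term is a martingale difference of norm at most $C/t$. The partial sums of these terms stay below $\rho/3$ except with probability $2ne^{-c\tau\rho^2}$. The remainders add up to at most $C/\tau\le\rho/3$. Since $\tau\rho^2\ge\ln^2T$, we get $\Pr(\mathcal E^c)\le T^{-2}$ for large $T$.

By (3) the regret equals

$$\Big(\sum_{t\le\tau}\ell(\theta_t,x_t)-L_\tau(m_\tau)\Big)+\sum_{t>\tau}\big(\ell(\theta_t,x_t)-\ell(m_{t-1},x_t)\big)+\delta_{\tau+1..T}.\tag{8}$$

The first part has nonnegative expectation, because $L_\tau(m_\tau)\le L_\tau(\theta)$ and $\theta$ minimizes the expected loss under each $Q_t$. In the second part, a summand has nonnegative conditional expectation whenever the adversary has recentered. So this part has expectation at least $-CT\Pr(\mathcal E^c)$.

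For the third part, Lemma 2 gives $\delta_t\ge q_t(\theta)-C(\rho/t+t^{-2})$ on $\mathcal E$. The total variation bound and the orthogonality of martingale differences give

$$E\|\nabla^2L_t(\theta)-H_{1..t}\|\le C(\rho t+\sqrt t),\qquad\|E\,\nabla\ell(\theta,x_t)\nabla\ell(\theta,x_t)'-S_t\|\le C\rho.$$

Hence $Eq_t(\theta)\ge j_t-C(\rho/t+t^{-3/2})$. All these errors have a bounded sum because $\rho\ln T=1$. By Lemma 1, the expected regret is at least

$$V_T(\theta)-V_\tau(\theta)-C\ge\gamma(\theta)\ln(T/\tau)-C.$$

The regret is at most $CT$ in absolute value, so conditioning on $\mathcal E$ changes its expectation by $O(1/T)$. Some sequence in $\mathcal E$ therefore satisfies the claim. □

The two theorems combine into our main result.

**Corollary 1** *Let $K$ be a convex body of regular points and let $\gamma_K=\max_K\gamma$. Then, with $C$ depending also on $K$,*

$$\gamma_K(\ln T-4\ln\ln T)-C\le R_T(K)\le\gamma_K\ln T+C\tag{9}$$

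*for all large $T$. The learner (6) attains the upper bound.*

**Proof.** The upper bound is Theorem 1. For the lower bound, move from a maximizer of $\gamma$ toward a fixed interior point of $K$. After a distance $O(\rho)$ we reach a point $\theta$ with $B(\theta,2\rho)\subseteq K$. Since $\gamma$ is Lipschitz, $\gamma(\theta)\ge\gamma_K-C\rho$. Now apply Theorem 2. □

The restriction to $K$ can be removed when the degenerate parameters are not the worst ones.

**Corollary 2** *Suppose that the expected loss under every distribution is minimized in the interior of $\Theta$. Let $\gamma^*$ be the supremum of $\gamma$ over $\Theta_0=\{\theta:\mathcal C(\theta)\ne\emptyset\}$. If the supremum over the nonregular points of $\Theta_0$ is smaller than $\gamma^*$, then (9) holds for $R_T$ with $\gamma^*$ in place of $\gamma_K$.*

**Proof.** The set $\Theta_0$ is compact and contains $m_T$. Fix a nonregular $\theta\in\Theta_0$ and $\epsilon>0$. Consider the triples $(g,H,S)$ at $\theta$ for which $(H,S)$ is at distance at least $\epsilon$ from $\mathcal C(\theta)$. They form a compact set on which $g\ne0$. So for some $M$, the distances in Lemma 4 satisfy $e_t\le\epsilon+M\|g(\theta,P_t)\|$. Since $u_t$ is interior, $\|g(\theta,P_t)\|\le C(\eta_t+\|m_T-\theta\|)$. Lemmas 3 and 4 now bound the regret of $\hat\theta^*$ by

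$$\big(\gamma(\theta)+C\epsilon+C(1+M)\|m_T-\theta\|\big)\ln T+C(1+M)^2.$$

The nonregular points of $\Theta_0$ form a compact set. A finite cover therefore gives an open set $\mathcal O$ containing them, and a number $\gamma'<\gamma^*$, such that the regret is at most $\gamma'\ln T+C$ whenever $m_T\in\mathcal O$. By Theorem 2, $\gamma\le\gamma'$ at the regular points of $\mathcal O$. So $\gamma^*$ is attained on $\Theta_0\setminus\mathcal O$, which is a compact set of regular points. Apply Theorems 1 and 2 there. □

## 5 Optimal play when the constraint is active

The adversary may also push the leader against the boundary of $\Theta$. The leader then fluctuates only in the tangent directions, and the curvature of the boundary adds to that of the loss. The learner (6) remains optimal without any change.

Let $\Theta=\{\varphi\le0\}$, where $\varphi$ is convex and $C^3$, and $\nabla\varphi\ne0$ wherever $\varphi=0$. At a boundary point $\theta$, let the columns of $U$ be an orthonormal basis of the tangent space. Let $\mathcal C^\partial(\theta)$ be the set of pairs

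$$\Big(U'\big(H(\theta,P)+\lambda\nabla^2\varphi(\theta)\big)U,\ \ U'S(\theta,P)U\Big)\tag{10}$$

with $\lambda\ge0$ and $g(\theta,P)=-\lambda\nabla\varphi(\theta)$. This set is compact and convex. Let $\gamma^\partial(\theta)$ be its coefficient in the sense of Definition 1, with $\gamma^\partial=0$ when $n=1$.

**Theorem 3** *Let $\Theta$ be as above, and suppose that $0$ is interior to $\mathcal G(\theta)$ for every $\theta\in\Theta$. Then*

$$R_T=\max\Big\{\max_\Theta\gamma,\ \sup_{\partial\Theta}\gamma^\partial\Big\}\ln T+O(\ln\ln T),$$

*and the learner (6) attains this bound.*

The new difficulty is that the adversary might profit from switching between the two regimes. We show in Appendix B that the trials can be divided into $O(\ln\ln T)$ intervals, each governed by a single regime.

## 6 The gap between i.i.d. and arbitrary sequences

Define

$$\kappa(\theta)=\max_{(H,S)\in\mathcal C(\theta)}\tfrac12\operatorname{tr}(H^{-1}S).$$

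Suppose the instances are i.i.d. from a distribution centered at $\theta$ with pair $(H,S)$. Then $E\|m_t-\theta\|\le C/\sqrt t$ and $E\|\nabla^2L_t(\theta)-tH\|\le C\sqrt t$. By (4), following the leader has expected regret at most $\kappa(\theta)\ln T+C$. So when all expected losses have interior minimizers, no prior over i.i.d. sources can prove a lower bound with a coefficient above $\kappa^*=\sup_\theta\kappa(\theta)$.

**Theorem 4** *Whenever $\mathcal C(\theta)\neq\emptyset$, we have $\kappa(\theta)\le\gamma(\theta)\le n\kappa(\theta)$. If $n=1$, or if $\nabla^2\ell(\theta,x)$ does not depend on $x$, then $\gamma(\theta)=\kappa(\theta)$.*

**Proof.** A constant schedule gives the lower bound. Every pair in $\mathcal C(\theta)$ satisfies $S\preceq2\kappa(\theta)H$. The usual log-determinant inequality [3, 8] gives, for $t\ge2$,

$$j_t\le\kappa(\theta)\operatorname{tr}(H_{1..t}^{-1}H_t)\le\kappa(\theta)\big(\ln\det H_{1..t}-\ln\det H_{1..t-1}\big).$$

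The sum is at most $n\kappa(\theta)\ln T+C$. If the Hessian does not depend on $x$, then $H_{1..t}=tH_t$ and so $j_t\le\kappa(\theta)/t$. □

This gives closed forms in many cases. In the first two examples, $\Theta$ is a ball about the origin of radius larger than $X$.

*Unit variance Gaussian.* For $\|x\|\le X$ we get $\gamma(\theta)=\frac12(X^2-\|\theta\|^2)$. Corollary 2 recovers the leading term of [13].

*Logistic location family.* Let $\ell(\theta,x)=2\ln\cosh\frac{\theta-x}2$ and $|x|\le X$. This is not an exponential family. Here $H=(1-S)/2$. The largest variance of a centered gradient is $\tanh\frac{X-\theta}2\tanh\frac{X+\theta}2$, attained by a distribution on $\pm X$. Thus $\gamma(\theta)=\frac12(\cosh X/\cosh\theta-1)$, and Corollary 2 gives

$$R_T=\sinh^2(X/2)\,\ln T+O(\ln\ln T).$$

*Gaussian with unknown mean and covariance.* Let $x\in\mathbf R^k$ with $\|x\|\le X$, and let $\Theta$ be a convex body of natural parameters. At $N(\mu,\Sigma)$ put $y=\Sigma^{-1/2}(x-\mu)$. The squared norm of the score with respect to the inverse Fisher information is $\|y\|^2+\frac12\|yy'-I\|_F^2=\frac12(k+\|y\|^4)$. Hence

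$$\gamma(\mu,\Sigma)=\tfrac14\big(k+\max_PE_P\|y\|^4\big),$$

where $P$ ranges over distributions on the ball with mean $\mu$ and covariance $\Sigma$. For $\mu=0$ and $\Sigma=\sigma^2I$ with $k\sigma^2<X^2$, this equals $\frac k4(1+X^2/\sigma^2)$. The maximum is attained by mixing the origin with the uniform distribution on the sphere. Corollary 1 thus answers the arbitrary variance question of [13] for $R_T(K)$, up to $O(\ln\ln T)$.

In general, however, the two coefficients differ.

**Theorem 5** *Let $c_2=15/14$, and let $c_n=n/2$ for $n\ge3$. For every $n\ge2$ and $\epsilon>0$ there is an $n$-dimensional game in which all expected losses have interior minimizers, $\kappa^*>0$, and*

$$\liminf_{T\to\infty}R_T/\ln T\ge(c_n-\epsilon)\,\kappa^*.$$

**Proof.** An instance $(A,b)$ will consist of a positive definite matrix and a vector. The instance space will be symmetric under $b\mapsto-b$, and the vectors $b$ will span $\mathbf R^n$. On the unit ball let

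$$\ell(\theta,(A,b))=\tfrac12\theta'A\theta-b'\theta+M\|\theta\|^4.$$

For $M=0$ this is, up to a term free of $\theta$, the log loss of a Gaussian with mean $\theta$ and precision $A$ on the observation $A^{-1}b$. For every $M\geq 0$ the origin is regular, and $\mathcal C(0)$ is the convex hull of the pairs $(A,bb')$.

As $M\to\infty$, the minimizers of all expected losses tend to $0$ uniformly. A distribution centered at $\theta$ satisfies

$$H\succeq EA,\qquad S=\operatorname{Cov}(A\theta-b)\preceq E(A\theta-b)(A\theta-b)'.$$

Hence $\kappa^*\to\kappa(0)$. By Theorem 2, it remains to make $\gamma(0)/\kappa(0)$ large.

*The case $n=2$.* For a complex number $z$ let

$$Z(z)=\begin{pmatrix}\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&-\operatorname{Re}z\end{pmatrix}.$$

For each $|z|=1$ take $A=I+\frac12Z(z)$ and the two vectors $b$ with $bb'=I+Z(iz)$. For $|\zeta|\le1$ and any $v$, direct calculation gives

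$$\tfrac12\operatorname{tr}\Big(\big(I+\tfrac12Z(\zeta)\big)^{-1}\big(I+Z(v)\big)\Big)=\frac{1-\frac12\operatorname{Re}(\zeta\bar v)}{1-\frac14|\zeta|^2}.$$

Every pair in $\mathcal C(0)$ has $v=i\zeta$, so $\kappa(0)=4/3$. Now use the rotating schedule $z_t=e^{i\ln t}$. Comparison with an integral gives $z_{1..t}/t=z_t/(1+i)+o(1)$. Substituting $\zeta=z_{1..t}/t$ and $v=iz_t$ shows that

$$t\,j_t\to\frac{1+1/4}{1-1/8}=\frac{10}7.$$

So $\gamma(0)/\kappa(0)\ge15/14$.

*The case $n\ge3$.* Fix $p\in(n/2,n)$ and a large integer $\beta$. For each $j$ modulo $n$ take the instances $(A_j,\pm\mathbf e_j)$, where $\mathbf e_j$ is the $j$-th unit vector. The matrix $A_j$ is diagonal, with entries

$$A_j(j)=1,\qquad A_j(j-l)=\beta^{p-l}\quad(1\le l<n).$$

Then $A_j(i)A_i(j)=\beta^{2p-n}$ for $i\ne j$. A mixture with weights $\pi_j$ has $\operatorname{tr}(H^{-1}S)=\sum_if_i$, where $f_i=\pi_i/\sum_j\pi_jA_j(i)$. We have $f_i\le1$, and $f_if_j\le\beta^{n-2p}$ for $i\ne j$. So every $f_i$ except the largest is at most $\beta^{n/2-p}$, and

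$$\tfrac12\le\kappa(0)\le\tfrac12\big(1+n\beta^{n/2-p}\big).$$

Now let stage $k$ of a schedule consist of $\beta^k$ copies of $(A_k,\mathbf e_k\mathbf e_k')$, with the subscripts read modulo $n$. Let $h$ be the $k$-th diagonal entry of the cumulative Hessian before this stage. Each earlier stage has the form $k-an+l$ with $a\ge1$ and $0\le l<n$, and it adds at most $\beta^{k-an+p}$ to $h$. Hence $h\le2n\beta^{k-n+p}$. For $k\ge n$ the reward of stage $k$ is

$$\frac12\sum_{s=1}^{\beta^k}\frac1{h+s}\ge\frac12\ln\frac{\beta^k}{h+1}\ge\frac12\big((n-p)\ln\beta-\ln(3n)\big).$$

After $k$ stages, $\ln T=k\ln\beta+O(1)$. Therefore $\gamma(0)\ge\frac12(n-p-\ln(3n)/\ln\beta)$. Choose $p$ close to $n/2$, then $\beta$ large, and finally $M$ large. □

## A Proof of Lemma 1

Consider two schedules whose $t$-th pairs differ by at most $e_t$ for $t>s$, where $s\ge0$. Their cumulative Hessians differ by at most $C(s+e_{s+1..t})$, and both are at least $\alpha tI$. So their inverses differ by at most $C(s+e_{s+1..t})/t^2$. Using $\sum_{t\ge i}t^{-2}\le2/i$, we find that their rewards satisfy

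$$\sum_{s<t\le s'}|j_t-\tilde j_t|\le C+C\sum_{s<t\le s'}e_t/t.\tag{11}$$

Now take a schedule in $\mathcal C$ of length $MN$ and cut it into $N$ groups of $M$ trials. By convexity, the group averages $(\bar H_k,\bar S_k)$ form a schedule in $\mathcal C$, with rewards $\bar j_k$. For $t$ in group $k\ge2$, the inverse of $H_{1..t}$ is within $C/(Mk^2)$ of the inverse of $M\bar H_{1..k}$. So the total reward of group $k$ is $\bar j_k+O(k^{-2})$, and

$$j_{1..MN}=j_{1..M}+\bar j_{1..N}+O(1).$$

This gives $V_{MN}\le V_M+V_N+C$.

For the reverse inequality, let the first group be optimal for $V_M$. For $k\ge2$, let group $k$ repeat the $k$-th pair of a schedule that is optimal for $V_N$. The averages differ from that schedule only in the first pair, which by (11) changes the total reward by $O(1)$. Thus

$$|V_{MN}-V_M-V_N|\le C.$$

By induction, $|V_{T^k}-kV_T|\le kC$. Since $V_N$ is nondecreasing, all limit points of $V_N/\ln N$ lie between $(V_T-C)/\ln T$ and $(V_T+C)/\ln T$, for every $T\ge2$. The lengths of these intervals tend to zero. So the limit $\gamma$ exists and $|V_T-\gamma\ln T|\le C$.

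For the last claim, replace the first $s$ pairs by a schedule optimal for $V_s$, and replace every later pair by a nearest point of $\mathcal C$. The new reward on $(s,s']$ is at most $V_{s'}-V_s\le\gamma\ln(s'/s)+C$. Now apply (11). □

## B Proof of Theorem 3

Write $\gamma^*$ for the coefficient in the theorem. Let $\rho=1/\ln T$, with $T$ large. By compactness there is an $r>0$ with $B(0,r)\subseteq\mathcal G(\theta)$ for all $\theta\in\Theta$. The optimality conditions give multipliers with

$$\nabla L_t(m_t)=-\Lambda_t\nabla\varphi(m_t),\qquad0\le\Lambda_t\le Ct,$$

where $\Lambda_t=0$ if $m_t$ is interior.

For a positive definite matrix $A$ and a vector $\nu\ne0$, let $U$ be an orthonormal basis of $\nu^\perp$ and put

$$J(A,\nu)=U(U'AU)^{-1}U'=A^{-1}-\frac{A^{-1}\nu\nu'A^{-1}}{\nu'A^{-1}\nu}.$$

The second expression shows that $tJ(A,\nu)$ is Lipschitz in $(A/t,\nu)$ on the compact sets that occur below.

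**Lemma 5** *Let $t\ge2$ and suppose $m_{t-1},m_t\in\partial\Theta$. Put $f=\nabla\ell(m_{t-1},x_t)$, $\nu=\nabla\varphi(m_{t-1})$ and $A=\nabla^2(L_{t-1}+\Lambda_{t-1}\varphi)(m_{t-1})$. Then*

$$m_t-m_{t-1}=-J(A,\nu)f+O(t^{-2}),\qquad\delta_t=\tfrac12f'J(A,\nu)f+O(t^{-2}).$$

**Proof.** Let $F=L_t+\Lambda_{t-1}\varphi$ and $\Delta=m_t-m_{t-1}=O(1/t)$. Then $\nabla F(m_{t-1})=f$, and $\nabla F(m_t)=f+A\Delta+O(1/t)$ is bounded. The vector $\nabla F(m_t)$ is a multiple of $\nabla\varphi(m_t)=\nu+O(1/t)$. Hence $U'(f+A\Delta)=O(1/t)$.

Since $\varphi$ vanishes at both leaders, $\nu'\Delta=O(t^{-2})$. These two relations give the first formula. Substituting it into

$$\delta_t=F(m_{t-1})-F(m_t)=-f'\Delta-\tfrac12\Delta'A\Delta+O(t^{-2})$$

gives the second. □

**Upper bound.** By Lemma 3 it suffices to show that

$$\delta_{1..T}\le\gamma^*\ln T+C\ln\ln T+C\sqrt W.\tag{12}$$

First suppose that $m_T$ is at distance at least $\rho$ from the boundary. Apply Lemma 4 at $\theta=m_T$. If $u_t$ is interior, then $e_t\le C\eta_t$ by (2). Otherwise $\rho\le C\eta_t$, so $t\le(C(1+\sqrt W)/\rho)^{12}$. Trials of the second kind contribute at most $C(\ln\ln T+\sqrt W)$ to $\sum_te_t/t$. This gives (12).

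Now suppose that some $\theta\in\partial\Theta$ is within $\rho$ of $m_T$. The block minimizers have multipliers $0\le\lambda_t\le C$ with $g(u_t,P_t)=-\lambda_t\nabla\varphi(u_t)$. By Lemma 3,

$$g(m_T,P_t)=-\lambda_t\nabla\varphi(m_T)+O(\eta_t),\qquad\nabla L_t(m_T)=-\Lambda_t\nabla\varphi(m_T)+O(t\eta_t).$$

We also have $\nabla L_t(m_T)=\sum_{i\le t}g(m_T,P_i)+O(t^{5/6})$ and $\|\nabla\varphi(m_T)\|\ge c$. Therefore

$$\Lambda_t=\lambda_{1..t}+O(t\eta_t),\qquad g(\theta,P_t)=-\lambda_t\nabla\varphi(\theta)+O(\eta_t+\rho).\tag{13}$$

Call trial $t$ *pinned* if $\Lambda_{t-1}$ and $\Lambda_t$ are both positive. By (13), an unpinned trial satisfies $\lambda_{1..t}\le C(1+\sqrt W)t^{11/12}$.

Cut $(2,T]$ into $O(\ln\ln T)$ consecutive epochs $(s,s']$ with $s'=\min\{T,\lceil s^{21/20}\rceil\}$. Let $\sigma$ be the last unpinned trial of an epoch, with $\sigma=s$ if there is none. Since $\frac{21}{20}\cdot\frac{11}{12}-1=-\frac3{80}$, we have

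$$\sum_{s<t\le\sigma}\lambda_t/t\le C(1+\sqrt W)s^{-3/80}.\tag{14}$$

By (2) and (13), Lemma 4 applies with $e_t\le C(\lambda_t+\eta_t+\rho)$. It gives

$$\delta_{s+1..\sigma}\le\gamma(\theta)\ln\frac\sigma s+C+C\sum_{s<t\le\sigma}\frac{\lambda_t+\eta_t+\rho}t.$$

For the rest of the epoch, let $(H_t,S_t)$ be the pair (10) formed from $P_t$ and $\lambda_t$. By (2) and (13), it is within $C(\eta_t+\rho)$ of $\mathcal C^\partial(\theta)$. All trials in $(\sigma,s']$ are pinned. Lemma 5, Lemma 3 and (13) therefore give

$$\delta_t=\tfrac12\nabla\ell(\theta,x_t)'UH_{1..t}^{-1}U'\nabla\ell(\theta,x_t)+O\big((\eta_t+\rho)/t\big),$$

where $U$ is the tangent basis at $\theta$. Within a block, $H_{1..t}^{-1}$ varies by $O(t^{-7/6})$. As in Lemma 4, the main terms thus add up to $j_{\sigma+1..s'}+O(1)$. Lemma 1 yields

$$\delta_{\sigma+1..s'}\le\gamma^\partial(\theta)\ln\frac{s'}\sigma+C+C\sum_{\sigma<t\le s'}\frac{\eta_t+\rho}t.$$

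Add these bounds over the epochs. The terms (14) and the terms $(\eta_t+\rho)/t$ sum to at most $C(1+\sqrt W)$. This proves (12).

**Lower bound.** The function $\gamma$ is Lipschitz on $\Theta$. As in Corollary 1, Theorem 2 gives the lower bound with coefficient $\max_\Theta\gamma$. It remains to treat $\gamma^\partial(\theta)$, with constants uniform in $\theta\in\partial\Theta$.

Let finitely supported distributions $Q_t$ and multipliers $\lambda_t$ realize an optimal schedule of length $T$ in $\mathcal C^\partial(\theta)$. Let $M$ be a large constant, fixed below. Applying (2) with $v=2M\rho\nabla\varphi(\theta)$, we may arrange that $\lambda_t\ge M\rho$ for all $t$. By (11), this changes the total reward by $O(M)$. The multipliers remain bounded independently of $M$, because the gradients are bounded.

Let $\tau=\lceil\ln^4T\rceil$. Suppose $t>\tau$ and $m_{t-1}$ is a boundary point in $B(\theta,\rho)$. Then the adversary applies (2) to $Q_t$ at $m_{t-1}$, with

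$$v=g(m_{t-1},Q_t)+\lambda_t\nabla\varphi(m_{t-1})=O(\rho),$$

and draws $x_t$ from the result. The mean gradient at $m_{t-1}$ is now a nonpositive multiple of $\nabla\varphi(m_{t-1})$. So $m_{t-1}$ minimizes the conditional expected loss over $\Theta$. In all other cases the adversary draws from $Q_t$, for which $\theta$ is the minimizer.

By the Azuma–Hoeffding inequality and a union bound, except with probability $2nTe^{-c\tau\rho^2}$ we have

$$\|\nabla L_t(\theta)+\lambda_{1..t}\nabla\varphi(\theta)\|\le C\rho t\qquad(\tau\le t\le T).\tag{15}$$

No recentering occurs up to trial $\tau$, so at $t=\tau$ we may take the constant in (15) to be $\alpha/6$. Since $\nabla\varphi(\theta)'(m_\tau-\theta)\le0$, strong convexity then gives $\|m_\tau-\theta\|\le\rho/3$.

Whenever $\|m_t-\theta\|\le2\rho$, (15) gives $\Lambda_t=\lambda_{1..t}+O(\rho t)$, with a constant independent of $M$. Fix $M$ so large that this forces $\Lambda_t>0$. From trial $\tau$ on, the leader then stays on the boundary up to and including its first exit from $B(\theta,\rho)$.

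By Lemma 5, its increments during this time are martingale differences of norm at most $C/t$, plus remainders $O(t^{-2})$. As in Theorem 2, with probability at least $1-T^{-2}$ the bound (15) holds and no exit occurs. On this event Lemma 5 gives, for $t>\tau$,

$$\delta_t=\tfrac12\nabla\ell(\theta,x_t)'J\big(\nabla^2L_t(\theta)+\lambda_{1..t}\nabla^2\varphi(\theta),\nabla\varphi(\theta)\big)\nabla\ell(\theta,x_t)+O(\rho/t+t^{-2}).$$

The conditional law of $x_t$ is always within $C\rho$ of $Q_t$. So the moment bounds in the proof of Theorem 2 show that the main term has expectation $j_t+O(\rho/t+t^{-3/2})$. The first two parts of (8) again have expectation at least $-C$. Hence every learner has expected regret at least $\gamma^\partial(\theta)\ln(T/\tau)-C$. Taking the supremum over $\theta\in\partial\Theta$ completes the proof. □
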